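\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Rel}{\mathrm{RelError}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sE}{\mathsf{E}}

\title{Learning the Size of a Heterogeneous Diffusion\\ Takes $N^{1-o(1)}$ Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baek et al.\ showed that, after $m$ observations of a Bass or SIR model, an unbiased estimator of the population size $N$ has mean squared relative error $\Omega(N^2/m^3)$. We remove two assumptions from this theorem: that the estimator is unbiased, and that all individuals are exactly equally susceptible. We give upper and lower bounds on the minimax error in which $N^2/m^3$ is the first of an infinite sequence of terms. If susceptibilities may vary within any fixed tolerance $\eps>0$, then $N$ can be estimated consistently if and only if $m=N^{1-o(1)}$, even when the diffusion and recovery rates are known. The wait therefore grows from two-thirds of the time to the peak to asymptotically all of it. For $N^{(2k-2)/(2k-1)}\ll m\ll N^{2k/(2k+1)}$, the minimax error converges to exactly $T_k(1/\eps)^{-2}$, where $T_k$ is the Chebyshev polynomial. For $m=N^{1-o(1)}$ we find the sharp constant in its exponent. Even the complete record of an SIR epidemic leaves an error of $N^{-\Theta(1/\log\log N)}$. An explicit estimator attains these bounds.
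\end{abstract}

\section{Introduction}

The Bass model of product adoption \cite{bass} and the SIR model of epidemics \cite{km} both describe growth that slows as a pool of $N$ individuals is used up. Long-range forecasts scale with $N$, and the data speak about $N$ only through this slowdown. Baek et al.\ \cite[Theorem 3.3]{baek} measured how weak the signal is. With all other parameters known and $m=o(N)$ events observed, every unbiased estimator satisfies
\begin{equation}\label{eq:baek}
\E\big[(\hat N-N)^2/N^2\big]=\Omega(N^2/m^3).
\end{equation}
Learning thus cannot start before $N^{2/3}$ events, which takes two-thirds of the time to the peak.

In their model every individual has the same susceptibility. This assumption converts the slowdown into a head count. Without it, growth also slows because the most susceptible individuals leave the pool first. This paper asks: \emph{how long does it take to learn $N$ when individuals are only approximately alike?} We let susceptibilities lie anywhere in $[1-\eps,1+\eps]$, keep the diffusion and recovery rates known, and allow all estimators.

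Our main result bounds the minimax error from both sides by a maximum of terms indexed by $k=1,2,\dots$. The first term is \eqref{eq:baek}, capped at the error of a constant guess. For every fixed $\eps>0$ the later terms take over, and the number of observations needed rises from $N^{2/3}$ to $N^{1-o(1)}$. Along the way the error descends a staircase, and we compute the height of each step exactly. The matching estimator is a linear combination of a few cumulative infection counts.

We then draw four consequences. Consistent estimation must wait for a fraction $1-o(1)$ of the time to the peak. Polynomial accuracy remains impossible long after the peak. The final size of an SIR epidemic cannot be forecast consistently from $N^b$ observations for any $b<1$. Finally, heterogeneity has a price even when the model of \cite{baek} is exactly true: an upper confidence bound that allows for it needs $N^{4/5}$ observations to approach $N$.

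\subsection{Related Literature}

\subsubsection{Limits to Learning a Population Size.}
Besides \eqref{eq:baek}, Baek et al.\ give a Cram\'er--Rao bound for biased estimators in terms of their bias function. Baideriakov, Novikov and Stepanov \cite{waves} prove a two-point bound for arbitrary estimators in a Poisson model of demand, at scale $N^{2/3}$ in the logistic case. Berchenko \cite{berchenko} finds the Gaussian limit experiment at $m\asymp N^{2/3}$ for a removal process with equal rates. He also shows that finite-dimensional nuisance trends can move the detection boundary to $N^{2q/(2q+1)}$. Unequal rates appear there as a conjecture about heavy tails, which we do not address.

In these results the model is finite-dimensional and the threshold is a fixed power of $N$ below one. Our first term is a two-point bound of the same kind, and the edges of our steps are Berchenko's exponents. To our knowledge, the heights of the steps, the two-sided bound uniform in $\eps$ and $m$, and the resulting $N^{1-o(1)}$ law for diffusions are new.

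\subsubsection{Heterogeneous Populations.}
Unequal susceptibility is a classical subject in epidemic modeling \cite{ball,novozhilov}, and heterogeneity is known to distort estimates of the Bass model \cite{bemmaor}. In capture--recapture and species sampling, individuals who are almost undetectable can make the population size impossible to bound from above \cite{link,mao}, although moment-based lower bounds survive \cite{chao}. Our populations contain no such individuals, and their size can be learned eventually.

\subsubsection{Support Size Estimation.}
Our method comes from work on estimating the support size of a distribution \cite{rrss,vv,wy}. From Wu and Yang \cite{wy} we take the pairing of a Chebyshev estimator with priors that have matching moments. Eden et al.\ \cite{eden} match moments using probabilities within a factor of two of each other, which already suggests that bounded heterogeneity can force nearly linear sample sizes. Successive moment scales also appear in missing-mass estimation near the uniform distribution \cite{missing}.

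In those problems one sees how often each item recurs. An individual in a diffusion is infected only once. Estimators based on recurrence counts are therefore unavailable, and moments become visible later. We connect the two settings through Sellke's construction \cite{sellke}.

\section{Model}

\subsection{Populations}
Let $n$ be a known integer, which sets the scale, and let $\eps\in(0,1)$ be a known tolerance. A \emph{population} is a vector of susceptibilities of unknown length $N$ in the class
\[
\cX_n(\eps)=\Big\{x=(x_1,\dots,x_N):\ N\ge1,\quad x_j\in[1-\eps,1+\eps],\quad \sum_{j=1}^N x_j=n\Big\}.
\]
Hence $n/(1+\eps)\le N\le n/(1-\eps)$, and rates may be read in terms of $n$ or $N$. We call $x$ \emph{homogeneous} if $x_j=n/N$ for all $j$. The class contains a homogeneous population of each size in this range.

\subsection{Stochastic Diffusion Model}
At time zero, individuals $1,\dots,I_0$ are infected and the rest are susceptible. Let $S(t)$, $I(t)$ and $R(t)$ count the susceptible, infected and recovered individuals. A susceptible individual $j$ becomes infected at rate
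\[
\big(a+\beta I(t)\big)\,x_j/n,
\]
and each infected individual recovers at rate $\gamma$. In a homogeneous population the total infection rate is $(a+\beta I)S/N$, which is the model of \cite{baek}. Because $\sum_jx_j=n$, the parameters $a$ and $\beta$ have the same meaning in every population. Heterogeneity does not introduce an unknown overall transmission rate.

Write $Z$ for the total number of new infections and $t_m$ for the time of the $m$th, with $t_m=\infty$ if $Z<m$.

\subsection{Threshold Representation}
Following \cite{sellke}, give each $j>I_0$ an independent exponential threshold $Q_j$ with rate $x_j$. Infect $j$ when the accumulated pressure
\[
\Lambda(t)=\frac1n\int_0^t\big(a+\beta I(s)\big)\,ds
\]
reaches $Q_j$. Assign infectious periods in order of infection from an independent i.i.d.\ sequence $D=(D_1,D_2,\dots)$ of exponentials with rate $\gamma$ (infinite if $\gamma=0$). By memorylessness this produces the process above. Let $Q_{(1)}<Q_{(2)}<\cdots$ be the ordered thresholds, and let
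\[
F(u)=\#\{j>I_0:Q_j\le u\}.
\]
The path of $(I,R)$ up to $t_m$ is a function of $Q_{(1)},\dots,Q_{(m)}$ and $D$, and this function does not depend on $x$. Conversely, the path reveals $Q_{(i)}=\Lambda(t_i)$ for each infection that it contains.

\section{Limits to Learning}

\textbf{Observations:} Let $O_m$ be the path of $(I,R)$ up to time $t_m$. Baek et al.\ count recoveries as well as infections. Their first $m$ events are determined by $O_m$, so our lower bounds apply to their data. In turn, $O_m$ contains at most $2m+I_0$ events.

\medskip\noindent
\textbf{Evaluation Metric:} As in \cite{baek}, let $\Rel(\hat N,N)=(\hat N-N)^2/N^2$. An epidemic may die out at once, so we condition on the take-off event $A=\{Z\ge\sqrt n\}$ and define
\[
\Risk_m=\inf_{\hat N}\ \sup_{x\in\cX_n(\eps)}\ \E_x\big[\Rel(\hat N,N)\,\big|\,A\big].
\]
The infimum is over all estimators based on $O_m$. The event $A$ is certain in the Bass model and has probability bounded below in the SIR model (Lemma~\ref{lem:takeoff}). Our lower bounds therefore also hold without conditioning, up to a constant factor.

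\begin{assumption}[Bass Model]\label{as:bass}
$\gamma=0$, and $a\ge0$, $\beta>0$, $I_0\ge1$ are fixed and known.
\end{assumption}

\begin{assumption}[SIR Model]\label{as:sir}
$a=0$, and $\beta>\gamma>0$, $I_0\ge1$ are fixed and known.
\end{assumption}

One of these assumptions is in force throughout. Let $T_k$ be the Chebyshev polynomial, defined by $T_k(\cos\theta)=\cos k\theta$, and put
\[
\rho=\frac{1+\sqrt{1-\eps^2}}{\eps},\qquad
\delta_k=\delta_k(\eps)=\frac1{T_k(1/\eps)}=\frac{2}{\rho^k+\rho^{-k}}.
\]
The sequence $\delta_k$ decreases from $\delta_1=\eps$, and $(\eps/2)^k\le\rho^{-k}\le\delta_k\le2\rho^{-k}$. For $\kappa>0$ define
\[
\Psi_\kappa=\max_{k\ge1}\ \min\Big\{\delta_k,\ \frac1{\sqrt m}\Big(\frac{\kappa kn}{m}\Big)^{k}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $\eps_0\in(0,1)$. There are $c,C>0$, depending only on $(a,\beta,\gamma,I_0,\eps_0)$, such that the following hold for $n\ge C$, $\sqrt n\le m\le n/4$ and $n^{-1/2}\le\eps\le\eps_0$.
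\begin{enumerate}
\item[(a)] $\Risk_m\ge c\min\{\eps^2,\,n^2/m^3\}$, even if the supremum is restricted to homogeneous populations.
\item[(b)] $c\,\Psi_c^2\le\Risk_m\le C\,\Psi_C^2$.
\item[(c)] Fix $\eps$ and $k\ge1$, and let $n\to\infty$ with $m=\omega(n^{(2k-2)/(2k-1)})$ and $m=o(n^{2k/(2k+1)})$. Then
\[
\Risk_m\longrightarrow \frac{1}{T_k(1/\eps)^2}.
\]
\end{enumerate}
\end{theorem}

Part (a) is \eqref{eq:baek} for arbitrary estimators.\footnote{Unbiasedness is a severe restriction here. In the homogeneous Bass model the rates of the first $m$ waiting times increase with $N$ to finite limits. The likelihood ratio of $N'$ to $N$ is therefore bounded uniformly over $N'\ge N$. An estimator with finite mean at $N$ then has bounded mean over all $N'\ge N$, so it cannot be unbiased for all large sizes.} The cap $\eps^2$ is necessary, because the guess $\hat N=n$ achieves it. For the same reason, and because $\Risk_m$ is nonincreasing in $m$, nothing changes for $m<\sqrt n$.

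Part (b) shows when this first term suffices. Since $\delta_2\le\eps^2$, the minimax rate is $n^2/m^3$ if $\eps^2\le n/m^{3/2}\le\eps$. For fixed $\eps$ this range covers only $m\asymp n^{2/3}$. Part (c) describes what follows, and Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{The limit of $\sqrt{\Risk_m}$ for $m=n^b$, from Theorem~\ref{thm:main}(c).}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
 & $b<\frac23$ & $\frac23<b<\frac45$ & $\frac45<b<\frac67$ & $\frac67<b<\frac89$\\
\midrule
$\eps=0.5$ & $1/2$ & $1/7$ & $1/26$ & $1/97$\\
$\eps=0.9$ & $0.90$ & $0.68$ & $0.46$ & $0.30$\\
\bottomrule
\end{tabular}
\end{table}

The reason for the steps is that thresholds arrive with mean density $\sum_{j>I_0}x_je^{-x_ju}$, and we see them for $u$ up to about $m/n$. The term of order $k$ in this density rises above the noise when $m(m/n)^{2k}\gg1$. Until then, we know only the power sums $\sum_jx_j,\dots,\sum_jx_j^k$. These determine $N=\sum_j1$ up to a worst-case relative error of $\delta_k$.

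\begin{corollary}\label{cor}
Fix $\eps\in(0,1)$ and let $n\to\infty$ with $m\le n/4$. Then $\Risk_m\to0$ if and only if $m=n^{1-o(1)}$. In that case
\[
\log\frac1{\Risk_m}=(1+o(1))\,\frac{\log\rho\cdot\log n}{\log(n/m)+\log\log n}.
\]
\end{corollary}

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. The corollary and the propositions below are proved in Appendix~\ref{app:props}. In all of them $\eps\in(0,1)$ is fixed and $n\to\infty$.

\subsection{Time to Learn}
Let $t_*$ be the first time at which the total infection rate attains its maximum.

\begin{proposition}\label{prop:time}
Let $m=n^{b+o(1)}$ with $0<b\le1$. For every $b'<b$, $\Prob_x(t_m\ge b't_*\mid A)\to1$ uniformly over $x\in\cX_n(\eps)$.
\end{proposition}

The value $b=2/3$ gives the two-thirds rule of \cite{baek}. By Corollary~\ref{cor}, consistency requires $b=1$. Waiting beyond the peak still does not give polynomial accuracy.

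\begin{proposition}\label{prop:late}
In the Bass model let $n/4\le m\le bn$ for a fixed $b<1$. In the SIR model let $n/4\le m\le\infty$. Then
\[
\Risk_m=n^{-(\log\rho+o(1))/\log\log n}.
\]
\end{proposition}

\subsection{Forecasting the Final Size}
In the Bass model, $N$ is the eventual number of adopters. In the SIR model, one might hope that errors in $N$ and in the susceptibilities cancel in a forecast of the final size. They do not.

\begin{proposition}\label{prop:final}
In the SIR model, let $m\le n^b$ for a fixed $b<1$. Then, over all forecasts $\hat Z$ based on $O_m$,
\[
\liminf_{n\to\infty}\ \inf_{\hat Z}\ \sup_{x\in\cX_n(\eps)}\E_x\big[\Rel(\hat Z,Z)\mid A\big]>0.
\]
\end{proposition}

\subsection{Confidence Bounds in a Homogeneous Population}
The next result concerns data generated by the model of \cite{baek} itself. Fix $\alpha\in(0,1/2)$. Call a statistic $U=U(O_m)$ \emph{valid} if $\Prob_x(N\le U\mid A)\ge1-\alpha$ for every $x\in\cX_n(\eps)$.

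\begin{proposition}\label{prop:ci}
Let $\sqrt n\le m=o(n)$ and $\theta=n^2/m^{5/2}$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for large $n$ and every valid $U$, the homogeneous population with $N=n$ satisfies $\Prob_x\big(U/N-1\ge c\min\{1,\theta\}\mid A\big)\ge1/2$.
\item[(b)] If $\theta\to0$, there is a $U$, valid for large $n$, such that $U/N-1=O_P(\theta)$ given $A$, uniformly over homogeneous populations.
\end{enumerate}
\end{proposition}

The squared relative error that can be certified is thus of order $N^4/m^5$, compared with $N^2/m^3$ in \eqref{eq:baek}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Constants $c,C$ may change from line to line, and $n$ is large. They depend only on $(a,\beta,\gamma,I_0,\eps_0)$, and in particular not on $k$, $m$ or $\eps$. We often use $x_j\le2$ and $n/2\le N\le Cn$. The first lemma is a random walk comparison, given in Appendix~\ref{app:takeoff}.

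\begin{lemma}\label{lem:takeoff}
There are $p_0>0$ and $c_0\in(0,1/4]$ such that, for all $x\in\cX_n(\eps)$,
\[
\Prob_x(A)\ge p_0,\qquad \Prob_x(\sqrt n\le Z<c_0n)\le Ce^{-c\sqrt n}.
\]
\end{lemma}

\subsection{Construction of the Estimator}

\begin{lemma}\label{lem:upper}
We have $\sqrt{\Risk_m}\le\delta_1$, and for every $k\ge2$,
\[
\sqrt{\Risk_m}\le\delta_k+\frac{(Ck)^k}{\sqrt m}\Big(\frac nm\Big)^{k-1}.
\]
\end{lemma}

\begin{proof}
The first bound is attained by $\hat N=n$. For the second, set
\[
m'=\lfloor c_0m\rfloor,\qquad h=\frac{m'}{2kn},\qquad w_\pm=1-e^{-(1\pm\eps)h},\qquad w=\frac{w_++w_-}2,\qquad u_j=1-e^{-x_jh}.
\]
Concavity of $y\mapsto1-e^{-yh}$ gives $w_+/w_-\le(1+\eps)/(1-\eps)$. Since $w_-\le u_j\le w_+$, it follows that $u_j/w\in[1-\eps,1+\eps]$. Also $w\ge(1-e^{-h})/2\ge h/4$.

The polynomial $P(y)=\delta_kT_k((1-y)/\eps)$ has $P(0)=1$, and $|P|\le\delta_k$ on $[1-\eps,1+\eps]$. Its roots $y_1,\dots,y_k$ lie in that interval, and $P(y)=\prod_l(1-y/y_l)$. Define $q_0,\dots,q_k$ by
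\[
P\Big(\frac{1-z}{w}\Big)=\sum_{i=0}^kq_iz^i.
\]
Then $\sum_iq_i=1$, and the product form gives
\[
L:=\sum_i|q_i|\le\Big(1+\frac{2}{(1-\eps_0)w}\Big)^k\le\Big(\frac{Ckn}m\Big)^k.
\]
Consider
\[
\tilde N=I_0+\sum_{i=1}^kq_iF(ih)=I_0+\sum_{j>I_0}Y_j,\qquad Y_j=\sum_{i=1}^kq_i\mathbf 1\{Q_j\le ih\}.
\]
The $Y_j$ are independent, with
\[
\E Y_j=\sum_{i=0}^kq_i\big(1-e^{-ix_jh}\big)=1-P(u_j/w).
\]
Hence $|\E\tilde N-N|\le\delta_kN$. Moreover $|Y_j|\le L$, and $Y_j\ne0$ with probability at most $x_jkh$. Therefore $\operatorname{Var}(\tilde N)\le L^2nkh\le L^2m$.

On the event $G=\{Z\ge m',\ Q_{(m')}>kh\}$, the observations reveal $F$ on $[0,kh]$. They also reveal whether $G$ occurs. Our estimator is $\hat N=\tilde N$ on $G$ and $\hat N=n$ otherwise. The mean and variance of $F(kh)$ are at most $m'/2$, so $\Prob_x(F(kh)\ge m')\le2/m'$. With Lemma~\ref{lem:takeoff}, this gives $\Prob_x(G^c\mid A)\le C/m$. By Minkowski's inequality,
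\[
\E_x\big[\Rel(\hat N,N)\mid A\big]^{1/2}\le\delta_k+\frac{L\sqrt m}{N\sqrt{p_0}}+\frac{C}{\sqrt m}.
\]
Substituting the bound on $L$ proves the lemma.
\end{proof}

\subsection{Comparing Two Priors}

We use a form of Le Cam's method that loses no constant factor.

\begin{lemma}\label{lem:two}
For $i=0,1$, let $\sP_i$ be the law obtained by drawing $x$ from a prior on $\cX_n(\eps)$ and running the diffusion. Let $d$ be the total variation distance between the two laws of $O_m$. If numbers $N_0\ge N_1\ge n/2$ and $s\ge0$ satisfy $\sE_i(N-N_i)^2\le s^2$ for $i=0,1$, then
\[
\sqrt{\Risk_m}\ge\frac{N_0-N_1}{N_0+N_1}\sqrt{(1-d/p_0)_+}-\frac{Cs}{n}.
\]
The same holds with the supremum restricted to the supports of the priors.
\end{lemma}

\begin{proof}
Let $\hat N$ have conditional error at most $r^2$ on the supports. Truncation to $[0,n/(1-\eps_0)]$ does not increase the error, and afterwards $|\hat N/N_i-\hat N/N|\le C|N-N_i|/n$. With $p=\max_i\sP_i(A)\ge p_0$, we obtain
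\[
\sE_i\big[\mathbf 1_A(\hat N/N_i-1)^2\big]\le(r\sqrt p+Cs/n)^2.
\]
For every real $z$, Jensen's inequality gives
\[
\sum_{i=0}^1\frac{N_i}{N_0+N_1}\Big(\frac z{N_i}-1\Big)^2\ge\Big(\frac{|z-N_0|+|z-N_1|}{N_0+N_1}\Big)^2\ge\Big(\frac{N_0-N_1}{N_0+N_1}\Big)^2.
\]
Since $m\ge\sqrt n$, the event $A$ is determined by $O_m$. Put $z=\hat N$ and integrate over $A$ against the minimum of the two laws of $O_m$. This measure gives $A$ mass at least $p-d$. Combining the two displays and dividing by $p$ proves the claim.
\end{proof}

\subsection{Populations That Are Hard to Distinguish}

\begin{lemma}\label{lem:cheb}
Let $k\ge1$ and $\eta\in(0,1)$. There are finitely supported probability measures $\pi_0,\pi_1$ on $[1-\eta,1+\eta]$ such that, with $\nu_i=\int y^{-1}d\pi_i(y)$,
\[
\frac{\nu_0-\nu_1}{\nu_0+\nu_1}=\delta_k(\eta),\qquad
0<\int e^{-yu}\,d(\pi_0-\pi_1)(y)\le\frac{4(\eta u/2)^k}{k!}\quad\text{for all }u>0.
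\]
For $k=2$, $\pi_0$ is uniform on $\{1-\eta,1+\eta\}$ and $\pi_1$ is the point mass at $1$.
\end{lemma}

\begin{proof}
For $0\le l\le k$ let $s_l=\cos(l\pi/k)$. Let $\omega_0=\omega_k=1/k$, and $\omega_l=2/k$ otherwise. Place mass $\omega_l$ at $1-\eta s_l$, in $\pi_0$ for even $l$ and in $\pi_1$ for odd $l$. Write $\mathcal L(H)=\sum_l(-1)^l\omega_lH(s_l)$. Summing a geometric series gives
\[
\mathcal L(T_j)=\frac1k\sum_{l=0}^{2k-1}(-1)^l\cos\frac{jl\pi}k=
\begin{cases}0,&0\le j<k,\\2,&j=k.\end{cases}
\]
So $\pi_0$ and $\pi_1$ agree on polynomials of degree below $k$. Their masses add to $2$, so each has mass $1$.

Let $P(y)=\delta_k(\eta)T_k((1-y)/\eta)$. It equals $(-1)^i\delta_k(\eta)$ on the support of $\pi_i$, and $(1-P(y))/y$ is a polynomial of degree $k-1$. Integrating this polynomial gives $(1-\delta_k(\eta))\nu_0=(1+\delta_k(\eta))\nu_1$, which is the first claim.

For smooth $H$, the interpolating polynomial at $s_0,\dots,s_k$ has coefficient $H^{(k)}(\xi)/k!$ in degree $k$, for some $\xi\in[-1,1]$. The leading coefficient of $T_k$ is $2^{k-1}$, so $\mathcal L(H)=2^{2-k}H^{(k)}(\xi)/k!$. Taking $H(s)=e^{-(1-\eta s)u}$ gives the second claim.
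\end{proof}

We must turn these measures into populations whose total susceptibility is exactly $n$. Let $0<\eta\le\eps$, and let $M,B$ be positive integers with $I_0+M+B=n$. \emph{Prior $i$} builds a population from three groups:
\begin{itemize}
\item The $I_0$ initial infectives have susceptibility $1$.
\item For each atom $y$ of $\pi_i$, there is an independent Poisson number of individuals of susceptibility $y$, with mean $M\pi_i(\{y\})/y$. The total susceptibility $W$ of this group has mean $M$ and variance $M\int y\,d\pi_i\le2M$.
\item There are $B$ background individuals, each of susceptibility $v=1+(M-W)/B$.
\end{itemize}
If $|v-1|>\eps$, the prior instead returns the homogeneous population of size $n$. This exception has probability at most $2M/(\eps B)^2$. In either case the population lies in $\cX_n(\eps)$.

Put $N_i=n-M+M\nu_i$, which is at least $n/2$. Since $\nu_0+\nu_1\ge1$,
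\begin{equation}\label{eq:sep}
\frac{N_0-N_1}{N_0+N_1}=\frac{M(\nu_0+\nu_1)\,\delta_k(\eta)}{2(n-M)+M(\nu_0+\nu_1)}\ge\frac{M}{2n-M}\,\delta_k(\eta).
\end{equation}
Outside the exception, $N-N_i$ equals a centered Poisson variable of variance $M\nu_i$. On the exception, $|N-N_i|\le C\eps n$. Thus
\begin{equation}\label{eq:spread}
\sE_i(N-N_i)^2\le CMn^2/B^2.
\end{equation}

\begin{lemma}\label{lem:tv}
Let $\tau>0$ and $G_\tau=\{F(\tau)\ge m\}\cup\{\Lambda(\infty)\le\tau\}$. For these priors and any $m\le\infty$,
\[
d\le2e^\tau\sqrt{M\tau}\,\frac{(\eta\tau/2)^k}{k!}+2\sqrt{\frac{\tau M}B}+\frac{4M}{\eps^2B^2}+\sP_0(G_\tau^c)+\sP_1(G_\tau^c).
\]
\end{lemma}

\begin{proof}
On $G_\tau$, deleting all thresholds above $\tau$ does not change $O_m$. After the deletion, $O_m$ is a fixed function of $F|_{[0,\tau]}$ and the independent sequence $D$. It therefore suffices to bound the distance between the two laws of $F|_{[0,\tau]}$ by the first three terms.

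Let $\sQ_i$ be the law of $F|_{[0,\tau]}$ when we use the three groups with $v$ replaced by $1$ and with no exception. For exponentials censored at $\tau$, the Kullback--Leibler divergence of rate $v$ from rate $1$ is
\[
\frac{1-e^{-v\tau}}{v}\,(v\log v-v+1)\le\tau(v-1)^2.
\]
Condition on the Poisson group and apply Pinsker's inequality to the $B$ background thresholds. The distance between $\sQ_i$ and the law of $F|_{[0,\tau]}$ under $\sP_i$ is then at most
\[
\frac{2M}{\eps^2B^2}+\sE_i\sqrt{B\tau(v-1)^2/2}\le\frac{2M}{\eps^2B^2}+\sqrt{\frac{\tau M}{B}}.
\]

It remains to compare $\sQ_0$ and $\sQ_1$. Their background thresholds have the same law. The other thresholds form an independent Poisson process with intensity $\lambda_i(u)=M\int e^{-yu}d\pi_i(y)$, which is at least $Me^{-2\tau}$ on $[0,\tau]$. The two Poisson processes have Hellinger affinity $e^{-J/2}$, where $J=\int_0^\tau(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2du$. Their total variation distance is thus at most $\sqrt{1-e^{-J}}\le\sqrt J$. By Lemma~\ref{lem:cheb},
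\[
J\le\int_0^\tau\frac{(\lambda_0-\lambda_1)^2}{4Me^{-2\tau}}\,du\le4e^{2\tau}M\tau\,\frac{(\eta\tau/2)^{2k}}{(k!)^2}.
\]
The triangle inequality finishes the proof.
\end{proof}

For $m\le n/4$ take $\tau=4m/((1-\eps_0)n)$, which is at most $1/(1-\eps_0)$. Every population has
\[
\E_xF(\tau)\ge(n/2-I_0)(1-e^{-4m/n})\ge1.2\,m.
\]
Since $\operatorname{Var}F(\tau)\le\E_xF(\tau)$, Chebyshev's inequality gives $\Prob_x(G_\tau^c)\le30/m$. Using $k!\ge(k/e)^k$, we conclude that for a constant $C_1$,
\begin{equation}\label{eq:d}
d\le\sqrt m\Big(\frac{C_1\eta m}{kn}\Big)^k+C\sqrt{\frac{mM}{nB}}+\frac{4M}{\eps^2B^2}+\frac{60}m.
\end{equation}

\subsection{Completing the Proof}

\textbf{Part (a):} Let $\theta=c_1\min\{\eps,n/m^{3/2}\}$ for a small constant $c_1$, so that $\theta n\ge c_1\sqrt n$. Compare the homogeneous populations of sizes $N_1=n$ and $N_0=n+\lfloor\theta n\rfloor$. In a homogeneous population the spacings $Q_{(i+1)}-Q_{(i)}$, with $Q_{(0)}=0$, are independent exponentials with rates $n(1-(I_0+i)/N)$. For $i<m$ the two rates have ratio $1+O(\theta m/n)$. The Kullback--Leibler divergence for the first $m$ spacings is therefore at most $C\theta^2m^3/n^2\le Cc_1^2$. For small $c_1$, Pinsker's inequality gives $d\le p_0/2$. Now apply Lemma~\ref{lem:two} with $s=0$.

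\medskip\noindent
\textbf{Part (b), upper bound:} Let $\sigma_0=0$ and $\sigma_k=(C'kn/m)^k/\sqrt m$. For $C\ge1$ and $k\ge2$ we have $(Ck)^k\le(4C^2(k-1))^{k-1}$. With $C'=4C^2$, Lemma~\ref{lem:upper} thus gives $\sqrt{\Risk_m}\le\delta_k+\sigma_{k-1}$ for all $k\ge1$. Take the least $k\ge1$ with $\sigma_k\ge\delta_k$. Both $\delta_k$ and $\sigma_{k-1}$ are then at most $\Psi_{C'}$.

\medskip\noindent
\textbf{Part (b), lower bound:} Let $M=\lfloor fn\rfloor$, where the constant $f\le1/4$ is so small that the second term of \eqref{eq:d} is at most $p_0/8$. Set $\kappa=p_0/(16C_1)$, let $k$ attain the maximum in $\Psi_\kappa$, and choose
\[
\eta=\min\Big\{\eps,\ \frac{2\kappa kn}{m}\,m^{-1/(2k)}\Big\}.
\]
The first term of \eqref{eq:d} is at most $(2\kappa C_1)^k\le p_0/8$. Also $\delta_k(\eta)\ge\Psi_\kappa$. This is immediate if $\eta=\eps$, and otherwise follows from $\delta_k(\eta)\ge(\eta/2)^k$.

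Suppose that $\Psi_\kappa\ge C_2/\sqrt n$ for a large constant $C_2$. Then $\eps\ge C_2/\sqrt n$ as well, so \eqref{eq:d} gives $d\le p_0/2$. Lemma~\ref{lem:two} with \eqref{eq:sep} and \eqref{eq:spread} yields
\[
\sqrt{\Risk_m}\ge c\Psi_\kappa-C/\sqrt n\ge c\Psi_\kappa/2.
\]
In the remaining case, $\Psi_\kappa\le\min\{\eps,C_2/\sqrt n\}\le C_2\min\{\eps,n/m^{3/2}\}$, and part (a) gives the bound. Since $\Psi_\kappa$ is nondecreasing in $\kappa$, the constants can be merged as in the statement.

\medskip\noindent
\textbf{Part (c):} When $m=\omega(n^{(2k-2)/(2k-1)})$, Lemma~\ref{lem:upper} gives $\limsup\sqrt{\Risk_m}\le\delta_k$. Conversely, take $\eta=\eps$ and $M=\lfloor fn\rfloor$ for any fixed $f\in(0,1)$. When $m=o(n^{2k/(2k+1)})$, every term of \eqref{eq:d} tends to zero. Lemma~\ref{lem:two} with \eqref{eq:sep} and \eqref{eq:spread} gives
\[
\liminf\sqrt{\Risk_m}\ge\frac{f}{2-f}\,\delta_k.
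\]
Let $f\uparrow1$. \qed

\section{Conclusion}

The $N^{2/3}$ barrier of Baek et al.\ is the first of infinitely many. The later ones arise as soon as susceptibilities are allowed to vary by a fixed amount, however small, and together they postpone consistent estimation until $N^{1-o(1)}$ infections have occurred. The estimator that meets these limits uses the known rates $a$ and $\beta$, the susceptibility range, and the observed path of $I$. The lower bounds persist if less is known. We have not found the limiting constants at the edges $m\asymp n^{2k/(2k+1)}$ of the steps.

\appendix

\section{Proof of Lemma~\ref{lem:takeoff}}\label{app:takeoff}

Choose $c_0\in(0,1/4]$ with $\beta'=\beta(1-3c_0)>\gamma$. In the Bass model $Z=N-I_0\ge c_0n$, so consider the SIR model. While fewer than $c_0n$ new infections have occurred, the susceptible individuals have total susceptibility at least $n-2(I_0+c_0n)\ge(1-3c_0)n$. Each jump is then an infection with conditional probability at least $\beta'/(\beta'+\gamma)>1/2$. During this period the jump chain of $I$ dominates a simple random walk $X_l$ with that upward probability and $X_0=I_0$.

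If $Z<c_0n$, extinction occurs at jump $2Z+I_0$, so $X_{2Z+I_0}\le0$. The walk stays positive forever with probability $p_0=1-(\gamma/\beta')^{I_0}$, which proves the first claim. Hoeffding's inequality gives $\Prob(X_l\le0)\le e^{-cl}$. Summing over $l\ge2\sqrt n$ proves the second. \qed

\section{Proofs of the Corollary and Propositions}\label{app:props}

Here $\eps_0=\eps$, and constants may also depend on the other fixed quantities in each proof. The symbols $O_P$ and $o_P$ are uniform in $x$. By Lemma~\ref{lem:takeoff}, such bounds remain true conditionally on $A$.

\subsection{Proof of Corollary~\ref{cor}}
If $m\le n^b$ along a subsequence for some $b<1$, then Theorem~\ref{thm:main}(c) and monotonicity in $m$ keep $\Risk_m$ bounded away from zero on that subsequence.

Now let $m=n^{1-o(1)}$. Put $\ell=\log(n/m)+\log\log n$ and $K=\log n/(2\ell)$, both of which tend to infinity. For fixed $\theta,\kappa>0$ and $k=\lceil\theta K\rceil$, we have $\log(\kappa kn/m)=\ell-\log\ell+O(1)$. Hence
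\[
\frac1{\sqrt m}\Big(\frac{\kappa kn}m\Big)^k=n^{(\theta-1)/2+o(1)},\qquad \delta_k=\rho^{-\theta K+O(1)}=n^{-o(1)}.
\]
For $\theta>1$ this gives $\Psi_c\ge\delta_k$. For $\theta<1$ it gives $\Psi_C\le\delta_k$, because $\delta_j$ decreases in $j$ and $(Cjn/m)^j$ increases (we may take $C\ge1$). Apply Theorem~\ref{thm:main}(b) and let $\theta\to1$ to obtain $\log(1/\Risk_m)=(2+o(1))K\log\rho$. \qed

\subsection{A Law of Large Numbers}
Let $\phi_x(u)=\E_xF(u)/n$ and $g_x(u)=\phi_x(u)-\gamma u/\beta$. Both functions are concave. In the SIR model,
\begin{equation}\label{eq:lln}
\sup_u|F(u)/n-\phi_x(u)|=o_P(1),\qquad \sup_t|I(t)/n-g_x(\Lambda(t))|=o_P(1).
\end{equation}
For the first claim, use $\operatorname{Var}F(u)\le N$ at the points where $\phi_x$ crosses a fine fixed grid of levels, and use monotonicity between them. For the second, note that
\[
R(t)-n\gamma\Lambda(t)/\beta=R(t)-\gamma\int_0^tI(s)\,ds
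\]
is a martingale with variance at most $N$. Its supremum in absolute value is $O_P(\sqrt n)$ by Doob's inequality. Finally, $I(t)=I_0+F(\Lambda(t))-R(t)$.

\subsection{Proof of Proposition~\ref{prop:time}}
Let $r=\beta-\gamma$. Since $\frac d{dt}\E I\le a+r\E I$, the expected number of infections by time $t$ is at most $Ce^{rt}$. Markov's inequality gives $t_m\ge r^{-1}\log m-O_P(1)$. It remains to show that $t_*\le(1+o_P(1))r^{-1}\log n$ given $A$.

Fix $\zeta\in(0,c_0]$, and put $\beta'=\beta(1-3\zeta)$ and $t'=t_{\lceil\zeta n\rceil}$. Until $t'$, the process $I$ dominates a linear birth--death process $Y$ with rates $\beta',\gamma$ started at $I_0$. On the event $H$ that $Y$ survives, $t^{-1}\log Y(t)\to\beta'-\gamma$ almost surely. Since $I\le I_0+\zeta n$ before $t'$, on $H$ we have
\[
t'\le(1+o_P(1))\frac{\log n}{\beta'-\gamma},
\]
and $A$ occurs. In the Bass model $H$ is certain. In the SIR model, domination from above by the linear process with rates $\beta,\gamma$ gives $\Prob_x(A\setminus H)\le(\gamma/\beta')^{I_0}-(\gamma/\beta)^{I_0}+o(1)$. This is small for small $\zeta$. So it suffices to show that $t_*\le t'+O_P(1)$ on $H$, and then to let $\zeta\downarrow0$.

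At least $\zeta n$ jumps occur by time $t'$. The random walk comparison of Appendix~\ref{app:takeoff} therefore gives $I(t')\ge cn$ on $H$, outside an event of vanishing probability. The infection rate is then at least $cn$ at $t'$, and hence also at $t_*$. Suppose that $t_*>t'$.

In the Bass model the infection rate is at most $CS(t)$, so $S(t_*)\ge cn$. After $t'$ each susceptible individual is infected at rate at least $c$, so $\E S(t'+s)\le Ne^{-cs}$. Thus $t_*-t'=O_P(1)$.

In the SIR model $I\ge cn$ at both $t'$ and $t_*$. By \eqref{eq:lln} and concavity of $g_x$, we have $I\ge cn/2$ on all of $[t',t_*]$, outside an event of vanishing probability. Since $\int_0^\infty I\,dt\le\sum_{l\le N}D_l=O_P(n)$, again $t_*-t'=O_P(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:late}}
The upper bound follows from Corollary~\ref{cor} at $\lfloor n/4\rfloor$ and monotonicity. For the lower bound, use the priors of Section~\ref{sec:proof} with $\eta=\eps$ and $M=\lfloor fn\rfloor$. Lemma~\ref{lem:two} requires only $m\ge\sqrt n$. We first find a constant $\tau$, independent of small $f$, with $\sP_i(G_\tau)\to1$.

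In the SIR model, $\Lambda(\infty)\le(\beta/n)\sum_{l\le N}D_l$, so $\tau=2\beta/(\gamma(1-\eps))$ works. In the Bass model, let $f<(1-b)/2$. Every population in the supports then has at least $(1+b)n/2$ susceptible individuals initially. Any $\tau$ with $(1+b)(1-e^{-(1-\eps)\tau})/2>b$ works.

Now fix $f$ so small that $2\sqrt{\tau M/B}\le p_0/4$. For $\theta>1$ let $k=\lceil\theta\log n/(2\log\log n)\rceil$, so that $k!=n^{\theta/2+o(1)}$. The first term in Lemma~\ref{lem:tv} is $n^{(1-\theta)/2+o(1)}$, and so $d\le p_0/2$. Lemma~\ref{lem:two} gives $\sqrt{\Risk_m}\ge c\rho^{-k}-C/\sqrt n$. Let $\theta\downarrow1$. \qed

\subsection{Proof of Proposition~\ref{prop:final}}
We may assume $m\ge\sqrt n$ and $b>1/2$. Fix $k$ with $2k/(2k+1)>b$, and take $\eta=\eps$ and $M=\lfloor n/2\rfloor$. By \eqref{eq:d}, $d\to0$. Under prior $i$, the function $\phi_x$ converges uniformly, in probability, to
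\[
\phi_i(u)=\frac{1-e^{-u}}2+\frac12\int\frac{1-e^{-yu}}y\,d\pi_i(y).
\]
The function $g_i(u)=\phi_i(u)-\gamma u/\beta$ is strictly concave, vanishes at $0$, has positive slope there, and tends to $-\infty$. It has a unique positive zero $u_i^*$. Lemma~\ref{lem:cheb} gives $\phi_0'>\phi_1'$ on $(0,\infty)$, so $u_0^*>u_1^*$.

Since $I(\infty)=0$, \eqref{eq:lln} gives $g_i(\Lambda(\infty))=o_P(1)$. Given $A$, Lemma~\ref{lem:takeoff} shows that $Z=F(\Lambda(\infty))\ge c_0n$ with probability tending to one. As $\phi_i(u)\le u$, this forces $\Lambda(\infty)\ge c_0-o_P(1)$. Hence $\Lambda(\infty)\to u_i^*$ and $Z/n\to z_i:=\gamma u_i^*/\beta$ in probability under $\sP_i(\cdot\mid A)$.

The two conditional laws of $O_m$ merge in total variation. So for at least one $i$, we have $|\hat Z/n-z_i|\ge(z_0-z_1)/2$ with conditional probability at least $1/2-o(1)$. The conditional error under that prior is therefore bounded away from zero. It is a weighted average of the errors $\E_x[\Rel(\hat Z,Z)\mid A]$, which proves the claim. \qed

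\subsection{Proof of Proposition~\ref{prop:ci}}
\textbf{Part (a):} Take $k=2$, $M=\lfloor n/2\rfloor$ and $\eta^2=c_1\min\{1,\theta\}$, with $c_1\le\eps^2$ small. Let $\Prob$ be the law for the homogeneous population of size $n$, and let $\tau$ be as in \eqref{eq:d}.

Since $\pi_1$ is the point mass at $1$, the law of $F|_{[0,\tau]}$ under $\Prob$ differs from $\sQ_1$ only in the number of thresholds outside the background. That number is $\mathrm{Binomial}(M,q)$ in one case and $\mathrm{Poisson}(Mq)$ in the other, where $q=1-e^{-\tau}$. These two distributions are within total variation distance $q$ \cite{bh}. By the proof of Lemma~\ref{lem:tv}, the distance $d'$ between the laws of $O_m$ under $\Prob$ and $\sP_0$ is at most $q$ plus the right side of \eqref{eq:d}. Thus $d'\le Cc_1+o(1)$.

We have $N_0-n=M\eta^2/(1-\eta^2)$, and $\eta^2\sqrt n\to\infty$ because $m=o(n)$. By \eqref{eq:spread}, $N\ge n':=n(1+\eta^2/4)$ with $\sP_0$-probability tending to one. For a valid $U$,
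\[
\Prob(U\ge n',A)\ge(1-\alpha)\sP_0(A)-d'-o(1)\ge(1-\alpha)\Prob(A)-2d'-o(1).
\]
Divide by $\Prob(A)\ge p_0$ and take $c_1$ small.

\medskip\noindent
\textbf{Part (b):} Use $h$, $u_j$, $w_\pm$ and $G$ from the proof of Lemma~\ref{lem:upper} with $k=3$. All sums over $j$ below are over $j>I_0$. For $r=1,2,3$ let
\[
V_r=\sum_ju_j^r\asymp n(m/n)^r,\qquad \hat V_r=\sum_{i=1}^r(-1)^{i+1}\binom riF(ih).
\]
Then $\hat V_r$ has mean $V_r$ and variance $O(m)$, so $\hat V_r/V_r=1+O_P(\theta)$. With $\bar u=V_2/V_1$, expanding the squares gives
\[
N-I_0-\frac{V_1^2}{V_2}=\sum_j\frac{(u_j-\bar u)^2}{\bar u^2}\le\sum_j\frac{u_j(u_j-\bar u)^2}{w_-\bar u^2}=\frac{V_1}{w_-}\Big(\frac{V_1V_3}{V_2^2}-1\Big).
\]
Since $V_1/w_-\le C_3n$ for a constant $C_3$, we obtain
\[
N\le\Phi(V):=I_0+\frac{V_1^2}{V_2}+C_3n\Big(\frac{V_1V_3}{V_2^2}-1\Big),
\]
with equality for homogeneous populations. Moreover $\Phi(\hat V)=\Phi(V)+O_P(n\theta)$ uniformly in $x$. Set $U=\Phi(\hat V)+C_4n\theta$ on $G\cap\{\hat V_2>0\}$, and $U=\infty$ otherwise. This event has probability tending to one given $A$. For a large constant $C_4$, the bound $U$ is valid and has the stated accuracy. \qed

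\end{document}
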